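# Randomized Least-Squares Solver as Thresholded Refinement: Entrywise Backward Stability for Every Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketching solvers SIRR, FOSSILS and SPIR are backward stable in the normwise sense, provided that the matrix has full numerical rank and the rounding errors are not pathological. We give a solver, Sketched Thresholded Refinement (STR), that is backward stable *entry by entry* and needs neither hypothesis. For every $A\in\mathbb R^{m\times n}$ and $b$, its output is with high probability an exact least-squares solution for $(A+\Delta A,\,b)$, where $|\Delta A_{ij}|\le(u+u^2)|A_{ij}|$ and $u$ is the unit roundoff. The leading constant $1$ is optimal. STR uses $(\mathrm{nnz}(A)+m+n^3)\,\mathrm{polylog}(1/u)$ working-precision operations, whatever the rank, condition number and scaling of the data.

## 1 Introduction

Random sketching makes it possible to solve a tall least-squares problem

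$$\min_{y\in\mathbb R^n}\|b-Ay\|\qquad(A\in\mathbb R^{m\times n},\ b\in\mathbb R^m)$$

with far fewer than the $O(mn^2)$ operations of Householder QR. The standard methods are sketch-and-precondition [1] and iterative sketching [2], and neither is backward stable in its original form [3, 4].

Two remedies appeared in 2024. Epperly, Meier and Nakatsukasa [5] introduced FOSSILS and SPIR. Xu and Lu [6] combined iterative and recursive refinement in SIRR, which has backward error $O(n^2u)$ and costs $O(mn\log(1/u)+n^3\log n)$ operations. Their theorem assumes $u\kappa n^{3/2}<1$, where $\kappa$ is the condition number of $A$. It also assumes lower bounds on the residual and on the norm of the computed solution. See [7] for a recent survey.

These guarantees bound $\|\Delta A\|/\|A\|$. They allow the perturbation to fill in the zeros of $A$ and to overwrite its small entries. Rounding the input does neither, which suggests the following question.

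> *Can a fast randomized least-squares solver disturb each entry of $A$ no more than rounding that entry would?*

We show that it can, on every input. STR multiplies the entries of $A$ by random factors very close to $1$, rescales the problem, and resolves the components of the solution from the largest to the smallest. Each row of $A$ takes part in only a few refinement steps, although the total number of steps may be large.

The closest classical results concern $O(mn^2)$ methods. Householder QR with row sorting and column pivoting is row-wise backward stable up to a growth factor [8]. Refinement on the augmented system can give small componentwise errors when the problem is not too ill conditioned [9, 10, 11]. The backward error used in [9, 10] permits different perturbations of $A$ and $A^\top$, whereas ours uses a single one. For square systems, normwise backward error $\epsilon$ is attainable without conditioning assumptions using a number of matrix–vector products polynomial in $1/\epsilon$ [12, 13]. We know of no earlier fast least-squares solver with an entrywise guarantee, even for well-conditioned matrices.

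**Notation.** Put $N=m+n$ and $L=\log_2(1/u)$. We assume $u\le2^{-10}$ and $Nu\le1$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Absolute values and inequalities of arrays are entrywise. We write $f\lessapprox g$ if $f\le u^{-C}g$ for an absolute constant $C$, and $f\approx g$ if this holds in both directions. Thus $\lessapprox$ absorbs polynomials in $N$.

### 1.1 Contribution

Theorem 6 strengthens the backward stability theorem of [6] in three ways. The bound becomes entrywise, its size falls from $O(n^2u)$ to the optimal $u+O(u^2)$, and all hypotheses on $A$, $b$ and the rounding errors disappear. The operation count grows by at most polylogarithmic factors, and for sufficiently tall matrices its order is unchanged.

There are two main new ingredients. Lemma 1 shows that a random perturbation of $A$ alone makes the augmented system componentwise well conditioned, even against errors that break its symmetry. Theorem 5 shows that one row sample serves all scales of the solution, at a total cost nearly linear in $\mathrm{nnz}(A)$.

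## 2 Preliminary

**Backward Stability.** We measure errors as follows.

**Definition (Entrywise backward error).** $\mathrm{EBE}(\hat x)$ is the infimum of all $\epsilon$ such that $\hat x$ minimizes $\|b-(A+\Delta A)y\|$ for some $|\Delta A|\le\epsilon|A|$.

This quantity bounds the relative backward error in the Frobenius norm, in every row, and in every column. No converse holds. For $A=I_2$ and $b=(1,\beta)^\top$ with $\beta>0$, the vector $\hat x=(1,0)^\top$ is exact for $A+\beta e_2e_1^\top$. Yet $\mathrm{EBE}(\hat x)=1$, however small $\beta$ is. Hence a normwise guarantee at any fixed multiple of the working precision does not give an entrywise one.

**Floating-Point Model.** We use binary arithmetic with rounding to nearest and, as usual, no overflow or underflow. Arithmetic operations, comparisons, operations on exponents and indices, and drawing a random word each have unit cost.

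A *$k$-word number* has a significand of $kL$ bits. With schoolbook algorithms, addition costs $O(k)$ operations, multiplication by a $k'$-word number costs $O(kk')$, and division and square roots cost $O(k^2)$. All multiword arithmetic below is charged in this way.

**Sketching.** The leverage scores $\ell_i$ of a matrix are the diagonal entries of the orthogonal projector onto its range. We use two standard facts.

**Fact 1.** Suppose $A'\in\mathbb R^{m\times n}$ has $O(1)$-word entries and condition number $\lessapprox1$. In $O((\mathrm{nnz}(A')+m+n^3)L)$ operations one can compute numbers $\hat\ell_i$ that satisfy
$$\ell_i+1/m\le\hat\ell_i\le C(\ell_i+1/m)\quad\text{for all }i$$
with probability at least $1-u^2$.

This is the method of [14] with the sparse embedding $S$ of [15], which has $O(nL)$ rows and $O(L)$ nonzeros per column. One factors $SA'=QR$ and estimates the row norms of $A'R^{-1}$ with $O(L)$ random sign vectors. By the bound on the condition number, $O(1)$ words make the rounding errors negligible against $1/m$.

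**Fact 2 (Matrix Bernstein [16]).** Let $X_i$ be independent symmetric $n\times n$ matrices with mean zero, $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le R$. For $0<a\le1$,
$$\Pr\big(\|\textstyle\sum X_i\|\ge a\big)\le2n\,e^{-a^2/(3R)}.$$

## 3 Randomized Solver as Thresholded Refinement

This section presents the components of STR. Their proofs are in the appendix.

### 3.1 Perturbation and scaling

**Random Perturbation.** Find a maximum matching between the rows and columns of the nonzero pattern of $A$. Delete the unmatched columns and set their unknowns to zero. Until Section 4 we therefore assume that every column is matched, so that $m\ge n$.

Draw $\zeta_i$ and $\xi_{ij}$ independently and uniformly from
$$\Xi=\{1+ku^{10}:k=0,\dots,u^{-7}-1\},$$
and set $B_{ij}=\zeta_i\xi_{ij}A_{ij}$ for each nonzero entry. The matrix $B$ is stored exactly, with $O(1)$ words per entry. Its augmented system is

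$$Mz^*=c,\qquad M=\begin{pmatrix}I&B\\B^\top&0\end{pmatrix},\qquad c=\begin{pmatrix}b\\0\end{pmatrix},\qquad z^*=\begin{pmatrix}b-Bx^*\\x^*\end{pmatrix}.$$

We call the first $m$ indices *row indices* and the others *column indices*. When $B$ has full column rank, put $P=I-BB^\dagger$ and

$$G=M^{-1}=\begin{pmatrix}P&B^{\dagger\top}\\B^\dagger&-(B^\top B)^{-1}\end{pmatrix},\qquad s=|M||z^*|+|c|.$$

**Lemma 1.** With probability at least $1-u^2$, the matrix $B$ has full column rank and $|G|s\lessapprox|z^*|$. This holds simultaneously for the right-hand sides $b,e_1,\dots,e_m$.

Cheung and Cucker [17] gave a smoothed analysis of componentwise condition numbers for square systems with independently perturbed entries. Here the identity block and $b$ are fixed, and both copies of $B$ receive the same perturbation. We must therefore rule out cancellation between the two copies.

**Recursive Refinement.** The normwise condition number of $M$ can still be arbitrarily large. To find a good scaling we solve one small system to very high accuracy. We use the recursion of Xu and Lu [6], doubling the precision at each level and removing part of a random low-rank regularizer. Such regularizers appear in [18, 19].

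**Lemma 2.** Let $X$ be a symmetric matrix of order $n\le1/u$ with $\|X\|\lessapprox1$ and $|\det X|\ge u^{O(n)}$. Suppose that, for every $k\ge1$, a product $Xv$ can be computed with error $u^k\|v\|$ in $O(n^2k)$ operations. Then for any fixed $C$, with probability at least $1-u^3$, one can compute $X^{-1}f$ with error $u^{Cn}\|f\|$ in $O(n^3\log^42n)$ operations.

**Lemma 3.** There is an absolute integer $C_0\ge4$ with the following property, where $K=u^{-C_0}$. In $O((\mathrm{nnz}(A)+m)L+n^3\log^42n)$ operations one can compute a diagonal matrix $\Sigma$ of powers of two. Replace $M,c,z^*$ by $\Sigma M\Sigma,\Sigma c,\Sigma^{-1}z^*$, and redefine $G$ and $s$ accordingly. Then, with overall probability at least $1-2u^2$:

- (a) $\sum_{p,q}|M_{pq}|\le K$ and $\sum_{p,q}|G_{pq}|\le K$;
- (b) $|G|s\le K|z^*|$;
- (c) $|G_{jj}|\ge1/K$ for every column index $j$;
- (d) $\Sigma_{ii}\le1$ for every row index $i$, with equality for all but at most $2n$ rows.

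For the rest of this section the system is the scaled one, and (a)–(d) hold. We compute with unit roundoff $K^{-100}$, which takes $O(1)$ words.

### 3.2 Thresholded refinement

The entries of $z^*$ may differ by arbitrarily many orders of magnitude. Ordinary refinement can stall because rounding errors in the large equations hide the small ones. Algorithm 1 discards a residual component as soon as it is negligible for its own equation. Sweeping through scales with a decreasing threshold is an idea also used for diagonally dominant systems in [20].

> **Algorithm 1: Thresholded refinement**
>
> Set $\varepsilon=K^{-3}$, $z=0$, $\rho=c$ and $\sigma=|c|$. While $\rho\ne0$:
>
> 1. Let $t=\|\rho\|_\infty$ and $\theta_q=\max\{\varepsilon t,\varepsilon^2|z_q|\}$.
> 2. Obtain an approximation $d$ of $G\rho$ from a meta-solver.
> 3. Set $d_q=0$ wherever $|d_q|<\theta_q$.
> 4. Update $z\leftarrow z+d$, $\ \rho\leftarrow\rho-Md$, $\ \sigma\leftarrow\sigma+|M||d|$.
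> 5. Set $\rho_p=0$ wherever $|\rho_p|\le\varepsilon\sigma_p$.

A *step* is one pass through the loop. Vectors are handled sparsely, $\theta_q$ is evaluated only when needed, and $\rho$ is kept in a search tree ordered by magnitude.

**Theorem 4 (Convergence of thresholded refinement).** Suppose the meta-solver returns $d$ with $|d-G\rho|\le\theta/8$ at every step that begins with

$$|z|\le2|z^*|,\qquad|z-z^*|\le|z^*|/K+Kt\mathbf 1,\qquad|\rho|\le2s.\tag{1}$$

Then (1) holds at every step, $t$ falls by a factor of at least $K$ per step, and each component of $z$ is updated at most 12 times. The algorithm stops after at most $12N$ steps with $|z-z^*|\le|z^*|/K$.

### 3.3 The sketched meta-solver

There may be $\Theta(N)$ steps, so the meta-solver cannot read all of $A$ in each one.

**One Sample for All Steps.** Apply Fact 1 to the upper right block of $M$. Call row $i$ *light* if $\Sigma_{ii}=1$ and $\hat\ell_i\le1/2$. Let $\mathcal L$ be the set of light rows. The remaining row indices and all column indices form the *core* $\mathcal C$, which has size $O(n)$. In this partition,

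$$M=\begin{pmatrix}I&F\\F^\top&M_0\end{pmatrix}.$$

Fix $\eta\in[u,1/4]$. For $i\in\mathcal L$, let $\pi_i$ be $\min\{1,C\eta^{-2}L\hat\ell_i\}$ rounded up to a power of two, where $C$ is a large constant. Let $W$ be diagonal with independent entries, where $W_{ii}=1/\pi_i$ with probability $\pi_i$ and $W_{ii}=0$ otherwise. Precompute, by Householder QR,

$$\tilde G=(M_0-F^\top WF)^{-1}.$$

**Sparse Corrections.** Let $\varphi(x)=\min\{1,\max\{0,2-x\}\}$ and $J=\lceil50\log K/\log(1/(2\eta))\rceil$. In a step with residual size $t$, put

$$\mu=K^{-25}t,\qquad\phi_i=\varphi\!\left(\frac{|z_i|}{K^{20}t}\right),\qquad\Phi=\operatorname{diag}(\phi_i)_{i\in\mathcal L},\qquad E=\Phi(I-W).$$

Write $[Fv]$ for the product $Fv$ in which a term $F_{ij}v_j$ is kept only if $|F_{ij}v_j|\ge\mu$ and $\phi_i>0$. The first test skips rows whose scale has not yet been reached. The second skips rows that are finished.

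> **Algorithm 2: Sketched meta-solver**
>
> 1. Let $\rho'$ consist of the entries of $\rho$ of magnitude at least $\mu$. Compute $g_0=\rho'_{\mathcal C}-F^\top\rho'_{\mathcal L}$.
> 2. If $\|g_0\|_\infty<\mu$, regard all $g_k$ and $v_k$ as zero and go to line 4.
> 3. For $k=0,\dots,J-1$, compute $v_k=\tilde Gg_k$ and $g_{k+1}=F^\top E[Fv_k]$.
> 4. Return $d_{\mathcal C}=\sum_kv_k$. For $i\in\mathcal L$, return $d_i=\rho'_i-\sum_k[Fv_k]_i$ if $\phi_i=1$, and $d_i=0$ otherwise.

**Theorem 5.** With probability at least $1-2u^2$, Algorithm 2 meets the hypothesis of Theorem 4, and the precomputation and all steps of Algorithms 1 and 2 together cost
$$O\big((\mathrm{nnz}(A)+m)(L+J^3)+n^3\eta^{-2}L\big)$$
operations.

## 4 Fast and Entrywise Stable Solver via Thresholded Refinement

STR perturbs and scales the problem as in Section 3.1, and then runs Algorithm 1 with Algorithm 2 as its meta-solver. It undoes the scaling and rounds the last block of $z$ to working precision.

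### 4.1 STR is backward stable

**Theorem 6 (Main theorem).** Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be arbitrary floating-point data, and let $\eta\in[u,1/4]$. With probability at least $1-u$, STR returns a floating-point vector $\hat x$ such that

$$\hat x\in\arg\min_y\|b-(A+\Delta A)y\|\qquad\text{for some}\qquad|\Delta A|\le(u+u^2)|A|,$$

and the number of working-precision operations it uses is

$$O\left((\mathrm{nnz}(A)+m)\Big(L+\frac{L^3}{\log^3(1/\eta)}\Big)+n^3\big(\eta^{-2}L+\log^42n\big)\right).$$

**Remark 1 (The constant is optimal).** Take $m=n=1$, $A=1-u$ and $b=1$. A relative perturbation $\epsilon$ with $|\epsilon|<1$ must satisfy $(1+\epsilon)(1-u)\hat x=1$. Every floating-point number has $\hat x\le1$ or $\hat x\ge1+2u$. The first case forces $\epsilon\ge u$, and the second forces $\epsilon\le-(u-3u^2)$. So no solver can guarantee a bound below $u-3u^2$.

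**Remark 2 (Forward stability).** Theorem 6 gives $\|\Delta A\|\le2\sqrt n\,u\|A\|$. Let $x=A^\dagger b$ and $r=b-Ax$, and suppose $2\sqrt n\,u\kappa\le0.1$. Wedin's theorem [5, Fact 2.3] then yields

$$\|\hat x-x\|=O(\sqrt n\,u)\Big(\kappa\|x\|+\frac{\kappa^2\|r\|}{\|A\|}\Big),\qquad\|A(\hat x-x)\|=O(\sqrt n\,u)\big(\|A\|\|x\|+\kappa\|r\|\big).$$

These are the forward bounds of [6] with $\sqrt n$ in place of $n^{3/2}$.

### 4.2 STR is fast

With $\eta=1/4$ the cost is $O((\mathrm{nnz}(A)+m)L^3+n^3L^4)$. With $\eta=2^{-L^{2/3}}$ it is $O(mnL)$ whenever $m\ge4^{L^{2/3}}n^2$. This is the same order as SIRR and FOSSILS.

## 5 Comparison with SIRR and FOSSILS

| Solver | Backward error | Hypotheses | Operations |
|---|---|---|---|
| FOSSILS, SPIR [5] | normwise, $\mathrm{poly}(m,n)\,u$ | $\kappa u\ll1$; non-pathological rounding | $O(mnL+n^3\log n)$ |
| SIRR [6] | normwise, $O(n^2u)$ | $u\kappa n^{3/2}<1$; residual not too small; non-pathological rounding | $O(mnL+n^3\log n)$ |
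| STR | entrywise, $u+u^2$ | none on $A$, $b$ or the rounding errors | $O((\mathrm{nnz}(A)+m)L^3+n^3L^4)$ |

The comparison concerns proved guarantees. STR simulates multiword arithmetic and its constants are large. We report no experiments and make no claim about practical speed. When $A$ is rank deficient, $\hat x$ minimizes a nearby problem but need not be close to the minimum-norm solution.

## References

1. V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.
2. M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
3. M. Meier, Y. Nakatsukasa, A. Townsend and M. Webb. Are sketch-and-precondition least squares solvers numerically stable? *SIAM J. Matrix Anal. Appl.*, 2024.
4. E. N. Epperly. Fast and forward stable randomized algorithms for linear least-squares problems. arXiv:2311.04362.
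5. E. N. Epperly, M. Meier and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468.
6. R. Xu and Y. Lu. Randomized iterative solver as iterative refinement: A simple fix towards backward stability. arXiv:2410.11115.
7. E. N. W. Epperly, D. Kressner and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
8. A. J. Cox and N. J. Higham. Stability of Householder QR factorization for weighted least squares problems. In *Numerical Analysis 1997*, 1998.
9. M. Arioli, I. S. Duff and P. P. M. de Rijk. On the augmented system approach to sparse least-squares problems. *Numer. Math.*, 1989.
10. Å. Björck. Component-wise perturbation analysis and error bounds for linear least squares solutions. *BIT*, 1991.
11. J. Demmel, Y. Hida, X. S. Li and E. J. Riedy. Extra-precise iterative refinement for overdetermined least squares problems. *ACM TOMS*, 2009.
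12. M. Dereziński, Y. Nakatsukasa and E. Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075.
13. M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545.
14. P. Drineas, M. Magdon-Ismail, M. W. Mahoney and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. *JMLR*, 2012.
15. M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
16. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
17. D. Cheung and F. Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004.
18. W. Eberly, M. Giesbrecht and G. Villard. On computing the determinant and Smith form of an integer matrix. *FOCS*, 2000.
19. V. Y. Pan et al. Additive preconditioning for matrix computations. *Linear Algebra Appl.*, 2010.
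20. M. Ghadiri, H.-A. Nguyen and J. Yang. Entrywise approximation for matrix inversion and linear systems. Preprint, 2025.
21. M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. *Linear Algebra Appl.*, 1996.
22. S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

## Organization of the Appendix

Appendix A collects the properties of the random grid and of the matching that we need. Appendix B proves the results in the order in which they were stated. The system is unscaled in Appendix A and in B.1–B.3, and scaled in B.4–B.5.

## A Details of the Preprocessing

### A.1 The random grid

Let $f(\xi)=f_0+f_1\xi+f_2\xi^2$, where $\xi$ is uniform on $\Xi$ and independent of the coefficients. We claim that with probability at least $1-2u^7$,

$$|f_0|+|f_1|+|f_2|\le49u^{-20}|f(\xi)|.\tag{2}$$

This is trivial for constant $f$. Otherwise, at most one grid point lies at distance less than $u^{10}/2$ from each complex root $w$. At every other grid point,
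$$1+|w|\le3+|\xi-w|\le7u^{-10}|\xi-w|.$$
The left side of (2) is at most the modulus of the leading coefficient times $\prod_w(1+|w|)$, which proves the claim.

There are two consequences. First, (2) implies $|\xi f'(\xi)|\lessapprox|f(\xi)|$. Second, let $a$ be a fixed vector of length at most $1/u$, and let $v$ have independent uniform entries in $\Xi$. Applying (2) in the coordinate where $|a|$ is largest gives

$$|a^\top v|\approx\|a\|\quad\text{with probability at least }1-2u^7.\tag{3}$$

### A.2 Matching and preliminary scaling

We use the assignment scaling of [21], with the smallest admissible row factors. Give each nonzero entry the weight $a_{ij}=\lfloor\log_2|A_{ij}|\rfloor$. Among the matchings that cover all columns, choose one of maximum weight. Permute the rows so that it lies on the diagonal.

For this matching and the one in Section 3.1, only the $n$ largest entries of each column are needed. Indeed, a column matched elsewhere can be moved to a free row among those $n$. After the columns are sorted, the Hungarian method therefore costs $O(n^3\log2n)$ operations.

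Form a directed graph on the rows, with an arc $j\to i$ of weight $a_{ij}-a_{jj}$ whenever $j\le n$, $i\ne j$ and $A_{ij}\ne0$. By optimality of the matching, there is no positive cycle and no positive path ending at a row $i>n$. Let $\chi_i$ be the largest weight of a path ending at $i$, allowing the empty path. Bellman–Ford on the first $n$ rows finds these values in $O(n^3)$ operations. Put

$$\alpha_i=2^{\chi_i},\qquad\beta_j=2^{a_{jj}-\chi_j}.$$

Then $\alpha_i\ge1$, with equality for $i>n$. Also $2^{a_{ij}}\le\alpha_i\beta_j$, so $|B_{ij}|\le4\alpha_i\beta_j$.

Call an entry *tight* if $2^{a_{ij}}=\alpha_i\beta_j$. Diagonal entries are tight, and so are the entries along any maximum-weight path. Let $o(j)$ be the first vertex of such a path ending at $j\le n$. Then $\alpha_{o(j)}=1$.

Let $B_1$ be the top $n\times n$ block of $B$, and let $\alpha,\beta$ be the corresponding diagonal matrices of order $n$. Put $R_1=\alpha^{-1}B_1\beta^{-1}$. This matrix has a perfect matching of tight entries. So does the submatrix $R_1^{(j)}$ obtained by deleting row $o(j)$ and column $j$: use the entries along the path and the diagonal elsewhere. All these matchings depend only on $A$.

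In each of these $n+1$ matrices, permute the matching to the diagonal. The $k$-th leading minor is affine in the variable $\xi_{ij}$ of the $k$-th diagonal entry. Its slope is at least as large in modulus as the preceding minor. If (2) holds for all these minors, induction on $k$ gives

$$|\det R_1|\ge u^{O(n)},\qquad|\det R_1^{(j)}|\ge u^{O(n)}\quad(1\le j\le n).\tag{4}$$

In particular, $B$ has full column rank.

## B Proof of Main Results

### B.1 Proof of Lemma 1

Write $z$ for $z^*$ and let $D=\det(B^\top B)=\pm\det M$. By Cramer's rule, the quantities
$$D,\qquad Dz_l,\qquad D(c_p-2z_p)\quad(p\text{ a row index})$$
are polynomials of degree at most two in each $\zeta_i$ and each $\xi_{ij}$. Over all $m+1$ right-hand sides, and together with the minors in A.2, there are at most $4N^2$ polynomials in at most $N^2$ variables. Hence (2) holds for every polynomial in every variable, except with probability $8N^4u^7\le u^2$. We work on this event, so (4) holds too.

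**Step 1: symmetric sensitivities.** Call $\{p,q\}$ an *edge* if $p\ne q$ and $M_{pq}\ne0$. Every edge joins a row index to a column index. Differentiating $z_l=(Dz_l)/D$ and $\log D$ with respect to the variable $\xi_{ij}$ of an edge gives

$$|M_{pq}|\,|G_{lp}z_q+G_{lq}z_p|\lessapprox|z_l|,\qquad|M_{pq}G_{pq}|\lessapprox1.\tag{5}$$

Let $\gamma_p=|z_p|+|c_p|$ for row indices and $\gamma_p=0$ for column indices. Then $s_p=\gamma_p+\sum_{q\ne p}|M_{pq}z_q|$. We claim that

$$|G_{lp}|\gamma_p\lessapprox|z_l|.\tag{6}$$

For a row index $p$, the identities $Mz=c$ and $GM=I$ give
$$\sum_{q\ne p}M_{pq}(G_{lp}z_q+G_{lq}z_p)=G_{lp}(c_p-2z_p)+\delta_{lp}z_p.$$
So $|G_{lp}||c_p-2z_p|\lessapprox|z_l|$, and it suffices to prove $|c_p|\lessapprox|c_p-2z_p|$.

Write row $p$ of $B$ as $\zeta a^\top$, with $\zeta=\zeta_p$. Then $D=D_0+D_2\zeta^2$, where $D_0,D_2\ge0$. If $D_0=0$, row $p$ has leverage one, so $z_p=0$ and there is nothing to prove. Otherwise let $x^-$ solve the least-squares problem without row $p$. The Sherman–Morrison formula gives $Dz_p=D_0(c_p-\zeta a^\top x^-)$. Therefore
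$$D(c_p-2z_p)=-c_pD_0+2D_0(a^\top x^-)\zeta+c_pD_2\zeta^2.$$
Now (2) yields $|c_p|D\lessapprox D|c_p-2z_p|$, which proves (6).

**Step 2: a geometric-mean bound.** From (5) and (6),

$$|G_{lp}|s_p\lessapprox|z_l|+|z_p|\sum_{q\ne p}|M_{pq}G_{lq}|.\tag{7}$$

Taking $l=p$ and using the second part of (5) gives $|G_{pp}|s_p\lessapprox|z_p|$. We deduce that for all $l$ and $p$,

$$G_{lp}^2s_ls_p\lessapprox|z_lz_p|.\tag{8}$$

If $l$ and $p$ are of the same type, this follows from $G_{lp}^2\le|G_{ll}G_{pp}|$, since both diagonal blocks of $G$ are semidefinite.

If they are of different types, we may assume $s_l,s_p>0$ and, by symmetry, $|z_l|s_l\le|z_p|s_p$. Square (7) and multiply by $s_l/s_p$. The first term is $z_l^2s_l/s_p\le|z_lz_p|$. Each neighbor $q$ of $p$ has the same type as $l$, and satisfies $|M_{pq}z_p|\le s_q$ and $|M_{pq}z_q|\le s_p$. Its term is therefore
$$\frac{z_p^2M_{pq}^2G_{lq}^2s_l}{s_p}\le\frac{|z_pM_{pq}|}{s_p}\,G_{lq}^2s_ls_q\lessapprox\frac{|M_{pq}z_q|}{s_p}\,|z_lz_p|\le|z_lz_p|.$$

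**Step 3: excluding cancellation.** It remains to prove $|G_{lp}|s_p\lessapprox|z_l|$, since summing over $p$ then gives the lemma. This is trivial if $s_p=0$, and it follows from (7) if $z_p=0$.

Otherwise put $\tau=u^{C}|z_p|s_p$, with $C$ to be chosen. Call an edge $\{q,q'\}$ *heavy* if $|z_qM_{qq'}z_{q'}|\ge\tau$. Let $S$ be the connected component of $p$ in the graph of heavy edges. We show that some $q\in S$ has $|z_q|\gamma_q\ge\tau$.

Suppose not, and let $z_S$ agree with $z$ on $S$ and vanish elsewhere. Then

$$(Mz_S)_q=\begin{cases}c_q-\sum_{q'\notin S}M_{qq'}z_{q'},&q\in S,\\[2pt]\sum_{q'\in S}M_{qq'}z_{q'},&q\notin S.\end{cases}$$

Every summand $w$ in entry $q$ satisfies $|w|\le s_q$ and $|z_qw|<\tau$. By (8),
$$(G_{pq}w)^2\le G_{pq}^2s_q|w|\lessapprox|z_p|\tau/s_p=u^Cz_p^2.$$
Hence $|z_p|=|(GMz_S)_p|\lessapprox u^{C/2}|z_p|$, with a hidden constant independent of $C$. For large $C$ this is a contradiction.

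So a simple path of heavy edges leads from $p$ to an index $q$ with $|z_q|\gamma_q\ge\tau$. Along this path $z$ is nonzero. By (5), the quantity $|G_{lk}/z_k|$ changes by $\lessapprox|z_l|/\tau$ as $k$ crosses an edge of the path. By (6), it is $\lessapprox|z_l|/\tau$ at $k=q$. Adding at most $N$ terms gives $|G_{lp}/z_p|\lessapprox|z_l|/\tau$, as required. ∎

### B.2 Proof of Lemma 2

Let $Y$ be $X^2$ times a fixed power of $u$, so that $\|Y\|\le1$ and $\det Y\ge u^{C_1n}$. It suffices to solve systems with $Y$.

Draw $V\in\Xi^{n\times n}$ uniformly. Let $V_l$ consist of its first $n_l=\lfloor n/2^l\rfloor$ columns, and put $Y_l=Y+V_lV_l^\top$. At level $\bar l=\lfloor\log_2n\rfloor+1$ we have $Y_{\bar l}=Y$.

**Conditioning.** The $k$-th smallest eigenvalue of $Y$ is at least $(\det Y)^{1/k}$. So all but the smallest $n_l$ eigenvalues are at least $u^{C_12^l}$. Let $Q_l$ hold orthonormal eigenvectors for those smallest $n_l$.

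Fix a column of the square matrix $Q_l^\top V_l$, condition on the other columns, and choose a unit vector $w$ orthogonal to them. Applying (3) to $a=Q_lw$ shows that the fixed column lies at distance $\gtrapprox1$ from the span of the others. This holds for all columns at all levels, except with probability $4nu^7\le u^3$. These distances are the reciprocals of the row norms of the inverse, so $\|(Q_l^\top V_l)^{-1}\|\lessapprox1$.

Split a vector as $y=y_1+y_2$, with $y_1$ in the range of $Q_l$ and $y_2$ orthogonal to it. Then
$$\|y_2\|^2\le u^{-C_12^l}y^\top Yy,\qquad\|y_1\|\lessapprox\|V_l^\top y_1\|\lessapprox\|V_l^\top y\|+\|y_2\|.$$
It follows that

$$\|Y_l\|\lessapprox1,\qquad\|Y_l^{-1}\|\le u^{-O(2^l)}.\tag{9}$$

**Recursion.** We construct procedures $\mathcal R_l$ such that $\|\mathcal R_l(f)-Y_l^{-1}f\|\le u^{k_l}\|f\|$ for all $f$. The procedure $\mathcal R_0$ multiplies by a precomputed inverse of $Y_0$.

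Given $\mathcal R_l$, apply one step of recursive refinement:
$$y=\mathcal R_l(f),\qquad\mathcal R_l'(f)=y+\mathcal R_l(f-Y_ly).$$
The error of $\mathcal R_l'$ is at most $u^{2k_l-O(1)}\|f\|$.

Write $Y_l-Y_{l+1}=UU^\top$, where $U$ consists of the columns of $V_l$ that are not in $V_{l+1}$. Put $Z=Y_l^{-1}U$ and $H=Y_{l+1}^{-1}U$. Then

$$H=Z(I-U^\top Z)^{-1},\qquad(I-U^\top Z)^{-1}=I+U^\top H,\qquad Y_{l+1}^{-1}=(I+HU^\top)Y_l^{-1}.$$

Precompute $Z$ using $\mathcal R_l'$, and obtain $H$ from the first identity. Define
$$\mathcal R_{l+1}(f)=(I+HU^\top)\mathcal R_l'(f).$$

By (9), every matrix in the three identities has norm at most $u^{-O(2^l)}$. So when $k_l/2^l$ exceeds a large enough constant, errors are amplified by at most $u^{-O(2^l)}$. We may thus take $k_{l+1}=2k_l-C_22^{l+1}$, that is,
$$k_l=2^l(k_0-C_2l).$$
With $k_0=C_2\bar l+C_3$, we get $k_l\ge C_32^l$ for all $l$, and $k_{\bar l}\ge C_3n$. The constant $C_3$ is at our disposal. At level $l$ we round arguments and compute with $O(2^l\log2n)$ words. By (9), this keeps rounding errors within the stated bounds.

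**Cost.** At level $l+1$, a product with $Y_l$ or $U^\top$ costs $O(n^22^l\log2n)$. A product with $H$ costs $O(n\,n_l\,4^l\log^22n)$. The cost $T_l$ of one call to $\mathcal R_l$ therefore satisfies
$$T_0=O(n^2\log^22n),\qquad T_{l+1}=2T_l+O(n^22^l\log^22n).$$
Hence $T_l=O(n^22^l\log^32n)$.

Computing $Z$ takes at most $n_l$ calls to $\mathcal R_l'$, which is $O(n^3\log^32n)$ operations. Computing $H$ takes $O(n\,n_l^2\,4^l\log^22n)=O(n^3\log^22n)$ operations, and so does inverting $Y_0$. Summing over the levels proves the lemma. ∎

### B.3 Proof of Lemma 3

We work on the event of B.1. Define
$$\omega_j=\|e_j^\top B^\dagger\|=\max_{x\ne0}\frac{|x_j|}{\|Bx\|}.$$
Lemma 1 with right-hand side $e_k$ gives $|G_{li}||B_{ij}||B^\dagger_{jk}|\lessapprox|G_{lk}|$ for every index $l$. Take the Euclidean norm over $k\le m$, first with $l=i$ and then with $l$ a column index. This yields

$$\sqrt{P_{ii}}\,|B_{ij}|\,\omega_j\lessapprox1,\qquad|B^\dagger_{li}|\,|B_{ij}|\,\omega_j\lessapprox\omega_l.\tag{10}$$

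**Step 1: estimates of $\omega_j$ suffice.** Suppose we know powers of two $\hat\omega_j\approx\omega_j$, and put $\nu_i=\max_j|B_{ij}|\hat\omega_j$. Since $\sum_i(1-P_{ii})=n$, fewer than $2n$ rows have $P_{ii}<1/2$. By (10), every other row has $\nu_i\le u^{-C}$ for a fixed $C$.

Let $\Sigma$ equal $\hat\omega_j$ at column index $j$. At row index $i$, let it equal $1$ if $\nu_i\le u^{-C}$, and otherwise $1/\nu_i$ rounded down to a power of two. This gives (d), and all entries of $\Sigma M\Sigma$ are $\lessapprox1$.

All entries of $\Sigma^{-1}G\Sigma^{-1}$ are also $\lessapprox1$. This follows from (10) and the bounds
$$|P_{ik}|\le\sqrt{P_{ii}P_{kk}}\le1,\qquad|B^\dagger_{li}|\le\omega_l,\qquad|(B^\top B)^{-1}_{jl}|\le\omega_j\omega_l.$$
This proves (a). Property (b) is invariant under diagonal scaling, and (c) follows from $(B^\top B)^{-1}_{jj}=\omega_j^2$.

**Step 2: reduction to $O(n^2)$ entries.** Let $\lambda_j$ be the $2n$-th largest magnitude in column $j$ of $B$, or zero if $m<2n$. Among any $2n$ rows, one has $P_{ii}\ge1/2$, so (10) gives $\lambda_j\omega_j\lessapprox1$. With $\Lambda=\operatorname{diag}(\lambda_j)$, we obtain $\|\Lambda x\|\lessapprox\|Bx\|$.

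In the rows below $B_1$, delete every entry that is not among the $2n$ largest of its column. Then append the rows of $\Lambda$, and call the result
$$\bar B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.$$
The deletion changes $Bx$ by at most $\sqrt{mn}\,\|\Lambda x\|$. Hence $\|\bar Bx\|\approx\|Bx\|$ for all $x$, and so $\|e_j^\top\bar B^\dagger\|\approx\omega_j$.

The matrix $R_2=B_2\beta^{-1}$ has $O(n^2)$ nonzero entries, each of modulus at most 4. For the rows of $\Lambda$, this is because one of the $2n$ largest entries of each column lies in a row $i>n$.

**Step 3: a lower bound on $\beta_j\omega_j$.** By (4) and $\|R_1\|\le4n$, we have $\|R_1^{-1}\|\le u^{-O(n)}$. Take $x=B_1^{-1}e_{o(j)}$. Since $\alpha_{o(j)}=1$, we have $\beta x=R_1^{-1}e_{o(j)}$. Since $\alpha_i=1$ for $i>n$, it follows that $\|Bx\|\le u^{-O(n)}$. Also
$$|\beta_jx_j|=\frac{|\det R_1^{(j)}|}{|\det R_1|}\ge u^{O(n)}.$$
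Therefore $\beta_j\omega_j\ge u^{O(n)}$.

**Step 4: one accurate solve.** Draw $v=(v_1,v_2)$ uniformly from $\Xi^{N}$ and let $x=\bar B^\dagger v$. By (3), $|x_j|\approx\omega_j$ for all $j$, except with probability $2nu^7$. The vector $\beta x$ is the second block of the solution of

$$X\begin{pmatrix}r\\\beta x\end{pmatrix}=\begin{pmatrix}\alpha^{-1}v_1\\-R_2^\top v_2\end{pmatrix},\qquad X=\begin{pmatrix}\alpha^{-2}&R_1\\R_1^\top&-R_2^\top R_2\end{pmatrix}.$$

The matrix $X$ has order $2n\le N$ and norm $\lessapprox1$. Moreover,
$$|\det X|=\det(\alpha)^{-2}\det(R_1^\top\alpha^2R_1+R_2^\top R_2)\ge(\det R_1)^2\ge u^{O(n)}.$$
Applied in factored form, $X$ involves $O(n^2)$ numbers of $O(1)$ words each. So Lemma 2 computes $\beta x$ with error $u^{Cn}$ for any fixed $C$. By Step 3, a large enough $C$ determines every $|x_j|$ within a factor of two. This provides the $\hat\omega_j$ within the stated cost and failure probability. ∎

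### B.4 Proof of Theorem 4

Let $\delta=c-Mz-\rho$ be the drift of the stored residual. We prove by induction that at the start of each step, and at termination:

- $|\delta|\le K\varepsilon s$;
- each $z_q$ has received at most 12 updates, each of magnitude at most $2|z_q^*|$;
- each $z_q$ that has been updated satisfies $|z_q-z_q^*|\le|z_q^*|/4$.

These statements hold initially. Given them, property (b) yields

$$|z+G\rho-z^*|=|G\delta|\le K^2\varepsilon|z^*|=|z^*|/K.\tag{11}$$

Now (1) follows, using $\|G\rho\|_\infty\le Kt$ and $|\rho|\le|c|+|M||z|+|\delta|$. So the meta-solver is accurate in the current step.

Each entry of $\sigma$ is a computed sum of $O(N)$ nonnegative terms. Hence

$$|M||z|\le2\sigma,\qquad|\rho|\le2\sigma.\tag{12}$$

In one step, the rounding errors in $\rho_p$ and $(Mz)_p$ total at most $\varepsilon^2\sigma_p$, with $\sigma_p$ taken after the update. They occur only if $(|M||d|)_p\ne0$.

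**Decrease of $t$.** After line 3 we have $|d-G\rho|\le\frac98\theta$. After line 4, therefore,
$$|\rho_p|\le\tfrac98K\varepsilon t+4\varepsilon^2\sigma_p.$$
An entry that survives line 5 has $\varepsilon\sigma_p<|\rho_p|$. It thus satisfies $|\rho_p|\le2K\varepsilon t\le t/K$.

**Size of the updates.** If $z_q$ is updated, then $|d_q-(G\rho)_q|\le|d_q|/8$. This implies
$$|d_q|\le\tfrac87|(G\rho)_q|,\qquad|d_q-(G\rho)_q|\le\tfrac17|(G\rho)_q|.$$
Before the update, $|z_q-z_q^*|\le|z_q^*|$, so (11) gives $|(G\rho)_q|\le(1+1/K)|z_q^*|$. Thus $|d_q|\le2|z_q^*|$. By (11) again, the new error in $z_q$, including rounding, is at most $|z_q^*|/4$.

**Number of updates.** Every update of $z_q$ after the first satisfies
$$\varepsilon t\le|d_q|\le2|z_q^*|,\qquad\tfrac34\varepsilon^2|z_q^*|\le|d_q|\le\tfrac87Kt.$$
This confines $t$ to an interval whose endpoints have ratio at most $4K^{10}$. At most 11 steps fall in that interval, so $z_q$ receives at most 12 updates.

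**Drift.** It follows that $\sigma\le25s$. Equation $p$ is touched in at most $12N$ steps. In each of them, rounding and line 5 change $\delta_p$ by at most $2\varepsilon\sigma_p$. Hence $|\delta|\le600N\varepsilon s\le K\varepsilon s$, which completes the induction.

Since $t$ decreases, every step updates some component. So there are at most $12N$ steps. At termination $\rho=0$, and (11) gives the stated accuracy. ∎

### B.5 Proof of Theorem 5

Let $Q$ consist of the light rows of an orthonormal basis for the range of $B$. The core block of $G$ is $G_0=(M_0-F^\top F)^{-1}$. Light rows are unscaled, so

$$FG_0F^\top=-QQ^\top.$$

Column scaling preserves leverage scores, and shrinking some rows can only raise the scores of the others. By (d), row $Q_i$ of $Q$ therefore satisfies $\|Q_i\|^2\le\hat\ell_i\le1/2$. Thus $G_{ii}\ge1/2$ for light rows. Properties (b) and (c) now give

$$s_i\le2K|z_i^*|\quad(i\in\mathcal L),\qquad s_j\le K^2|z_j^*|\quad(j\text{ a column index}).\tag{13}$$

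Also $\|I-W\|\le m$, because $\pi_i\ge1/m$.

**Step 1: the sample is good at every scale.** The sets
$$U_a=\{i\in\mathcal L:|z_i^*|<a\},\qquad a>0,$$
are fixed before $W$ is drawn. There are at most $m+1$ of them, and $\mathcal L$ is one. For each set, apply Fact 2 to $X_i=(1-W_{ii})Q_i^\top Q_i$ with $R=\eta^2/(CL)$. Together with Fact 1 and a Chernoff bound on the sample size, this shows that with probability at least $1-2u^2$, the sample has $O(n\eta^{-2}L)$ rows and

$$\Big\|\sum_{i\in U_a}X_i\Big\|\le\eta/2\quad\text{for every }a.$$

We work on this event.

Define $\Phi^*$ in the same way as $\Phi$, with $z^*$ in place of $z$. Its diagonal is the average of the indicator of $U_a$ over $a\in[K^{20}t,2K^{20}t]$. Hence $\|Q^\top\Phi^*(I-W)Q\|\le\eta/2$.

By (1), $\|\Phi-\Phi^*\|\le5/K$. Indeed, if $|z_i^*|\le3K^{20}t$ we use that $\varphi$ is 1-Lipschitz, and otherwise both entries vanish. Since $5m/K\le\eta/2$,

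$$\|Q^\top(W-I)Q\|\le\eta,\qquad\|Q^\top EQ\|\le\eta.\tag{14}$$

**Step 2: the exact iteration.** Consider a product
$$G_0(F^\top E_1FG_0)\cdots(F^\top E_kFG_0),\qquad E_1,\dots,E_k\in\{W-I,\,E\}.$$
Substitute $FG_0F^\top=-QQ^\top$ and use (14). For $k\ge2$ the norm is at most $K^4m^2\eta^{k-2}\le K^5\eta^k$. The last bound also holds for $k=0,1$.

In particular, $\tilde G=\sum_{l\ge0}G_0(F^\top(W-I)FG_0)^l$. Put $T=F^\top EF\tilde G$. Expanding $\tilde GT^k$ gives $\binom{k+l}{l}\le2^{k+l}$ products of length $k+l$ for each $l$. Consequently,

$$\|\tilde GT^k\|\le2K^5(2\eta)^k,\qquad\sum_{k\ge0}\|T^k\|\le K^8.\tag{15}$$

Let $h=\rho_{\mathcal C}-F^\top\rho_{\mathcal L}$, so that $\|h\|\le K^2t$. The vector $y=\sum_k\tilde GT^kh$ solves $(M_0-F^\top(W+E)F)y=h$. Define
$$d^0_{\mathcal C}=y,\qquad d^0_{\mathcal L}=\rho_{\mathcal L}-(W+E)Fy,\qquad f=(I-\Phi)(I-W)Fy,$$
and extend $f$ by zero to the core. Direct multiplication gives $Md^0=\rho+f$. By (15), $\|f\|\le K^9t$ and $\|d^0\|\le K^{10}t$.

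The vector $f$ is supported on rows with $\phi_i<1$. These rows have $|z_i|>K^{20}t$, so on them
$$|d_i^0|\le K^{-10}|z_i|,\qquad|f_i|\le K^{-11}|z_i|\le2K^{-11}s_i.$$
From (1) we have $|z^*|\le2|z|+2Kt\mathbf 1$. Property (b) then gives

$$|d^0-G\rho|=|Gf|\le2K^{-10}|z^*|\le4K^{-10}|z|+4K^{-9}t\mathbf 1.\tag{16}$$

**Step 3: the computed iteration.** Lines 1 and 2 of Algorithm 2 give $\|g_0-h\|\le K^2\mu$. As long as $\|g_k\|\le K^{11}t$, unit roundoff $K^{-100}$ ensures
$$\|v_k-\tilde Gg_k\|\le\mu/K^2.$$
This includes the error in the stored inverse, since $\|\tilde G\|\le2K^5$ and $\|\tilde G^{-1}\|\le K^3$.

On a row with $\phi_i>0$, the terms omitted from $[Fv_k]$ total at most $n\mu$. On every other row, $E$ vanishes. Including rounding, we get $\|g_{k+1}-Tg_k\|\le K^2\mu$. Induction with (15) yields
$$\|g_k-T^kh\|\le K^{10}\mu,\qquad\|g_k\|\le K^{11}t.$$

Since $(2\eta)^J\le K^{-50}$, the omitted tail of the series for $y$ has norm at most $\mu$. Hence $\|d_{\mathcal C}-y\|\le K^{16}\mu$. On light rows with $\phi_i=1$ we have $(W+E)_{ii}=1$, so $|d_i-d_i^0|\le K^{18}\mu=K^{-7}t$. On the remaining light rows, $|d_i-d_i^0|=|d_i^0|\le K^{-10}|z_i|$. Together with (16),

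$$|d-G\rho|\le2K^{-7}t\mathbf 1+5K^{-10}|z|\le\theta/8.$$

Theorem 4 therefore applies. In particular, $t$ falls by a factor of at least $K$ in every step. It remains to bound the cost.

**Step 4: each light row is used in $O(J^2)$ steps.** We approximate the inverse by a short polynomial, as in the decay estimates of [22]. Property (b), the definition of $s$, and (13) give

$$|G_0|s_{\mathcal C}\le K|z^*_{\mathcal C}|,\qquad|F||z^*_{\mathcal C}|\le s_{\mathcal L},\qquad|F|^\top s_{\mathcal L}\le2Ks_{\mathcal C}.\tag{17}$$

Let $\tilde G_J$ be the sum of the first $J$ terms of the series for $\tilde G$. By (17), $|F|^\top|W-I||F||G_0|s_{\mathcal C}\le K^3s_{\mathcal C}$. Hence
$$|\tilde G_J|s_{\mathcal C}\le K^{3J}|z^*_{\mathcal C}|.$$
Also $\|\tilde G-\tilde G_J\|\le2K^{-45}$, so the computed vectors satisfy $\|v_k-\tilde G_Jg_k\|\le\mu/(2K)$.

We claim that $|g_k|\le\Lambda_ks_{\mathcal C}$, where $\Lambda_k=K^{2+k(3J+2)}$. For $k=0$ this follows from $|\rho|\le2s$ and (17). Assuming it for $k$, we have
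$$|v_k|\le\Lambda_kK^{3J}|z^*_{\mathcal C}|+\frac{\mu}{2K}\mathbf 1.$$
If the term $F_{ij}(v_k)_j$ is kept, then $|(v_k)_j|\ge\mu/K$. The additive error is then at most half of $|(v_k)_j|$, so

$$\mu\le|F_{ij}(v_k)_j|\le2\Lambda_kK^{3J}|F_{ij}z_j^*|.\tag{18}$$

Allowing a factor of two for rounding in each product, we obtain $|[Fv_k]|\le4\Lambda_kK^{3J}s_{\mathcal L}$ and
$$|g_{k+1}|\le16mK\Lambda_kK^{3J}s_{\mathcal C}\le\Lambda_{k+1}s_{\mathcal C}.$$
This proves the claim.

By (18), a row with a kept term has $t\le K^{O(J^2)}s_i$. It also has $\phi_i>0$, so $|z_i|<2K^{20}t$. By (1) and (13), the latter implies

$$s_i\le K^{22}t.\tag{19}$$

These two bounds confine the row to $O(J^2)$ steps.

**Step 5: line 3 of Algorithm 2 runs in $O(n)$ steps.** First, each index belongs to the support of $\rho'$ in only $O(1)$ steps. If $p$ does so when $t=t_1$, then (12) gives $\sigma_p\ge K^{-25}t_1/2$. The value $\sigma_p$ never decreases. Any later step with $\rho_p\ne0$ therefore has
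$$t\ge|\rho_p|>\varepsilon\sigma_p\ge K^{-28}t_1/2.$$
In particular, $\rho'_{\mathcal C}\ne0$ in only $O(n)$ steps.

Now suppose line 3 runs although $\rho'_{\mathcal C}=0$. Then there are a light row $i$ in the support of $\rho'$ and a column index $j$ with
$$|F_{ij}|\ge\frac{\mu}{2mt}\ge K^{-26}.$$
By (12), $|z_i|\le2\sigma_i<2K^3t$, so (19) holds. Also $s_i\ge|\rho_i|/2\ge\mu/2$. Using (13), we obtain
$$|z_j^*|\le\frac{s_i}{|F_{ij}|}\le K^{48}t,\qquad|z_j^*|\ge K^{-2}s_j\ge K^{-2}|F_{ij}||z_i^*|\ge K^{-55}t.$$
Each column index can therefore play this role in only $O(1)$ steps.

**Step 6: total cost.** Store each column of $F$ as a linked list sorted by decreasing magnitude. To form $[Fv]$, scan column $j$ until $|F_{ij}v_j|<\mu$, evaluating $\phi_i$ along the way. Unlink any entry with $\phi_i=0$. Such a row is never updated again and $t$ only decreases, so $\phi_i$ remains zero. The costs are as follows.

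- Sorting, leverage estimation, sampling and inversion take $O((\mathrm{nnz}(A)+m)L+n^3\eta^{-2}L)$ operations.
- Products with $\tilde G$ and other work on core vectors take $O(Jn^3)$ operations, by Step 5.
- The products $[Fv_k]$ and $F^\top E[Fv_k]$, and the thresholding of the resulting entries of $d$, take $O(J^3\,\mathrm{nnz}(A))$ further operations, by Step 4.
- Forming $\rho'$ and $g_0$, and performing the updates of Algorithm 1, take $O((\mathrm{nnz}(A)+m)\log N)$ operations. This is because each index enters $\rho'$, and each variable is updated, only $O(1)$ times.

Since $J=O(L)$ and $\log_2N\le L$, the theorem follows. ∎

### B.6 Proof of Theorem 6

If $A=0$, return $\hat x=0$. Otherwise, Lemma 3 and Theorem 5 fail with total probability at most $4u^2\le u$. Their costs add up to the stated bound, because $J=O(L/\log(1/\eta))$.

Suppose first that every column is matched. By Theorem 4, the unscaled computed solution $x$ satisfies $|x-x^*|\le u^4|x^*|$, where $x^*=B^\dagger b$. Rounding to nearest gives $|x-\hat x|\le u|\hat x|$. Hence $x^*=\Gamma\hat x$ for a diagonal matrix $\Gamma$ with
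$$|\Gamma_{jj}-1|\le(1+u)(1+2u^4)-1.$$
If $x_j^*=0$, then $\hat x_j=0$ and we take $\Gamma_{jj}=1$.

Set $A+\Delta A=B\Gamma$. Then $\hat x$ minimizes $\|b-(A+\Delta A)y\|$, and

$$|\Delta A|\le\big((1+u^3)^2(1+u)(1+2u^4)-1\big)|A|\le(u+u^2)|A|.$$

In general, apply this construction to the matched columns and leave the others unperturbed. The matrix $A+\Delta A$ has the same nonzero pattern as $A$, so its rank is at most the size of a maximum matching. Its matched columns are linearly independent, and they therefore span its range. The solution padded with zeros thus minimizes the full perturbed problem. ∎
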